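# Hint-q: a quantum memory with provably square-root query cost, for retraining without QRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum retraining algorithms such as Des-q load their data once and then query it in superposition many times. They assume a quantum random access memory (QRAM). Built from ordinary gates, one query to an $N$-bit table has so far cost about $N$ operations, as much as reading the whole table. We introduce Hint-q, which uses only ordinary gates, measurements and a classical RAM. After a one-time loading cost of $N^{1+o(1)}$, it answers any number of sequential coherent queries with $N^{1/2+o(1)}$ qubits, $N^{1/2+o(1)}$ classical processors and $N^{o(1)}$ time steps per query. More generally, width $S$ gives time $1+N/S^2$ per query, up to factors $N^{o(1)}$. We prove that this trade-off is optimal for every $S$, up to the same factors. Hint-q also supports writes, so an algorithm that retrains in polylogarithmic time with QRAM retrains at sublinear total cost without it. No computational assumption is used.

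## 1. Introduction

Deployed models must be retrained as data arrives, and each new batch is usually small compared with the data already held. Kumar, Yalovetzky, Li, Minssen and Pistoia [1] observed that this setting suits quantum computers. Their decision tree algorithm, Des-q, pays once to place the data in a KP-tree [2]. Each retraining then adds a small batch and makes only polylogarithmically many superposition queries.

The argument needs each query to be cheap, and [1] lists the required memory among its limitations. Known circuits for a query to $N$ arbitrary bits use $N^{1-o(1)}$ gates. Jaques and Rattew [3] argue that an actively controlled or error-corrected QRAM will have a cost proportional to $N$ per query. In that case, one query costs as much as reloading all the data.

Retraining, however, queries nearly the same table again and again, so the memory can keep a quantum state between queries. This raises a question: *once the data has been loaded, can ordinary gates answer each further query at truly sublinear cost, counting every gate, every idle qubit and every classical operation?*

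We show that they can, and that the optimal cost is $N^{1/2\pm o(1)}$. To our knowledge, the best previous saving from amortizing sequential queries was a factor of almost two, due to Huggins, Khattar and Wiebe [4], who asked whether more is possible.

Section 2 discusses earlier work, Section 3 explains the idea, and Section 4 states the results. Section 5 constructs the memory, Section 6 adds writes and treats retraining, and Section 7 covers optimality and limitations. The longer proofs are in the appendices.

### 1.1 Terminology used in the paper

1. A machine of *width* $W$ has $W$ qubits and $W$ classical processors. The processors share an ordinary RAM with $O(\log N)$-bit words.
2. In one *layer*, each processor performs one operation. Each qubit takes part in at most one measurement, reset, or one- or two-qubit Clifford+$T$ gate, selected by the processors. Any two qubits may interact.
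3. *Depth* is the number of layers, and *volume* is width times depth. Volume bounds gates, idle qubit steps and classical operations together. The size of the classical RAM is counted separately.
4. A *query* to $x\in\{0,1\}^N$ is the unitary $|i,b\rangle\mapsto|i,b\oplus x_i\rangle$.
5. A *user* is any quantum process, with its own registers, that makes queries one after another. A memory has *error* $\delta$ if, for every $x$, every $T$ and every user making $T$ queries, the user's final state is within trace distance $T\delta$ of its state under exact queries.
6. The symbol $\gamma$ denotes a factor $2^{O((\log N)^{2/3}\log\log N)}=N^{o(1)}$. The hidden constant may change between occurrences. We write $\log=\log_2$ and assume that $N$ is sufficiently large.

## 2. Related work

**Lookup circuits.** Low, Kliuchnikov and Schaeffer [5] reduce the $T$-count of a query to about $\sqrt N$, and its constant is still being improved [6]. The total gate count remains of order $N$. The lower bound in [3] counts circuits, so it presupposes that the circuit alone carries the table. Our memory also holds a state that depends on the table.

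Many *simultaneous* queries can share one linear cost [7], but this does not directly help when each query depends on the previous one. Huggins and McClean [8] study precomputed resource states in general. The factor of two in [4] comes from producing such states in batches.

**Special devices.** Another line of work proposes a physical QRAM [9, 10] or seeks to make a noisy one reliable [11, 12]. Dalzell et al. [11] need only polylogarithmically many fault-tolerant gates, together with the device and about $N$ classical operations per query. We assume no such device.

**Sources of our techniques.** In private information retrieval with preprocessing, a client stores parities of random sets and reveals one set with the desired index removed. This idea is due to Corrigan-Gibbs and Kogan [13]; see also [14]. Ishai, Shi and Wichs [15] study the information-theoretic version and prove a barrier relating storage to communication. Our lower bound is a quantum counterpart of that barrier.

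We also use Reed–Solomon codewords as sets with small intersections [16], random curves to hide an address [17], quantum polynomial codes [18], an expansion in fault locations [19], and the logarithmic method for updates [20]. The new step is to consume a stored hint coherently, in a way that leaves the other hints reusable and makes the remaining disturbance correctable.

## 3. Motivation of our method

It suffices to implement $|i\rangle\mapsto(-1)^{x_i}|i\rangle$. Suppose we store about $\sqrt N$ *hints*. Each is a superposition of sets of $\sqrt N$ addresses, with a sign equal to the parity of the table on the set.

Given $i$, we select a hint containing $i$ and measure its other elements. The classical processors read those entries and cancel their contribution to the sign. What remains is $(-1)^{x_i}$. The measured elements look almost independent of $i$, so a superposition over $i$ may survive. There are three obstacles.

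**The hints are too large.** Together they describe $N$ addresses. A pseudorandom description does not help, because a measurement that determines $i$ destroys coherence even when computing $i$ from it is hard. We instead relabel the symbols of a Reed–Solomon code. The resulting set has an $N^{o(1)}$-bit description, and any one of its points can be left undetermined while the rest of the description is measured.

**Selecting a hint disturbs the others.** If we take the first hint containing $i$, the earlier hints record that they do not contain $i$. We therefore accept a suitable hint only with a small probability $\eta$. We then pass over $1/\eta$ times as many hints, but disturb each $\eta^2$ times as much. The total disturbance is $O(\eta)$.

**The disturbance is still too large.** Making it inverse polynomial directly would cost a polynomial factor. We instead split the address into random shares and give each share its own pool of hints. Disturbances of a few shares become correctable phase errors. Each pool also sees uniformly random addresses, whatever the user does.

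## 4. Summary of results

**Theorem 4.1 (Queries).** *Fix $c>0$, and let $1\le S\le N$ be an integer. There is a memory for $N$-bit tables with error $\delta=N^{-c}$, width $\gamma S$ and a classical RAM of size $\gamma N$. Loading has depth $\gamma N/S$, and every query has depth*
$$\gamma\,(1+N/S^2).$$
*For $S=\lceil\sqrt N\rceil$, a query has depth $N^{o(1)}$ and volume $N^{1/2+o(1)}$.*

**Theorem 4.2 (Writes).** *With width $\gamma\sqrt N$, the same error, RAM size, loading volume and query depth $\gamma$ are achievable for every fixed interleaving of queries with batches of classical writes. The batches need not be known in advance. A batch of $B$ writes has amortized volume $\gamma(B+\sqrt N)$.*

**Theorem 4.3 (Optimality).** *Suppose a memory has $W\ge4$ qubits, including the address and answer qubits, error at most $1/(512W)$, and depth at most $\Delta$ per query. Then*
$$\Delta\,W^2\log W=\Omega(N).$$
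*This holds even if loading, classical storage and classical computation are free. In particular, $W\Delta=\Omega(\sqrt{N/\log N})$.*

> **Algorithm 1: Hint-q**
>
> *Loading*
>
> **Step 1.** Encode $x$ as classical tables $f_1,\dots,f_L$.
>
> **Step 2.** Prepare a pool of hints for each table.
>
> *Each query*
>
> **Step 3.** Split the address coherently into shares $a_1,\dots,a_L$.
>
> **Step 4.** Look up each $f_\ell(a_\ell)$, consuming at most one hint of pool $\ell$.
>
> **Step 5.** Recombine the shares and correct phase errors.
>
> **Step 6.** Continue preparing the next pools, which replace the current ones after every $Q$ queries.

## 5. Queries with Hint-q

We implement the phase query $O_x|i\rangle=(-1)^{x_i}|i\rangle$. To obtain the query of Section 1.1, apply this construction to the $2N$-bit table $(i,b)\mapsto bx_i$ and conjugate $b$ by a Hadamard gate.

### 5.1 Data loading

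Set
$$h=\lceil(\log N)^{1/3}\rceil,\quad m=h^2,\quad r=\lceil\log(1/\delta)\rceil,\quad L=2rm2^h,\quad \eta=\frac1{40L^2}.$$
Let $q$ be the least power of two greater than $L$. Put $n=q^h$ and $M=q^m=n^h$, and identify $\mathbb F_q^m$ with $[n]^h$. Let $k$ be the largest power of two with $k\le\eta n/h$.

We have $h^3=\log N+O(h^2)$, $\log q=h+O(\log\log N)$ and $n/k\le2h/\eta=2^{O(h)}$. Hence
$$N\le M\le\gamma N,\qquad L,\ n,\ 1/\eta,\ (1+n/k)^h\le\gamma,\qquad k\ge h. \tag{1}$$

Let $\kappa\in\{0,\dots,h\}$ be the largest value with $M/k^\kappa\ge S$. Put $K=k^\kappa$ and $Q=M/K$. If $\kappa<h$ then $Q<kS$, and otherwise $Q=(n/k)^h$. In both cases,
$$S\le Q\le\gamma S,\qquad K\le\gamma N/S. \tag{2}$$

Choose $H\subset\mathbb F_q$ of size $2^h$. Since $|H|^m\ge N$, we can regard $x$ as a function on $H^m$, padded with zeros. Let $F:\mathbb F_q^m\to\mathbb F_q$ be its polynomial extension of degree less than $2^h$ in each variable.

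Fix distinct nonzero $\alpha_1,\dots,\alpha_L\in\mathbb F_q$. Choose $\lambda_\ell$ so that $p(0)=\sum_\ell\lambda_\ell p(\alpha_\ell)$ for every polynomial $p$ of degree less than $L$. Fix an $\mathbb F_2$-linear map $e:\mathbb F_q\to\mathbb F_2$ with $e(1)=1$. The RAM stores the bit tables
$$f_\ell(a)=e(\lambda_\ell F(a)),\qquad \ell=1,\dots,L.$$
Interpolating one variable at a time computes them with width $\gamma S$ and depth $\gamma N/S$.

For an address $i$ and $y=(y_1,\dots,y_{2r})\in(\mathbb F_q^m)^{2r}$, define the *shares*
$$a_\ell=i+\sum_{v=1}^{2r}\alpha_\ell^v\,y_v. \tag{3}$$

**Lemma 5.1.** *For all $i$ and $y$, we have $x_i=\bigoplus_\ell f_\ell(a_\ell)$. For fixed $i$ and uniform $y$, any $2r$ shares are independent and uniform.*

*Proof.* The polynomial $\alpha\mapsto F(i+\sum_v\alpha^vy_v)$ has degree at most $2rm(2^h-1)<L$. Thus $x_i=\sum_\ell\lambda_\ell F(a_\ell)$, and we apply $e$. The second claim holds because any $2r$ columns of the matrix $(\alpha_\ell^v)_{v,\ell}$ are linearly independent. ∎

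### 5.2 Hint states

In this subsection and the next, $f:[n]^h\to\{0,1\}$ is one of the tables $f_\ell$.

Let $C\subset\mathbb F_k^h$ consist of the evaluations of all polynomials of degree less than $\kappa$ at $h$ fixed distinct points. It has $K$ codewords, and any $\kappa$ coordinates determine a codeword. For $\kappa=0$, take $C=\{0\}$.

Let $\mathcal I$ be the set of tuples $\pi=(\pi_1,\dots,\pi_h)$ of injections $\pi_s:\mathbb F_k\to[n]$. Write
$$\pi(c)=(\pi_1(c_1),\dots,\pi_h(c_h)).$$
We say that $\pi$ *covers* the $K$ distinct addresses $\pi(c)$, $c\in C$.

Let $\chi_a(\pi)\in\{0,1\}$ indicate that $\pi$ covers $a$. It can be computed in time $\mathrm{poly}(n)$ by inverting each $\pi_s$ and testing membership in $C$. For uniform $\pi$, each $\pi(c)$ is uniform, so
$$\mathbb E_\pi\,\chi_a(\pi)=K/M=1/Q. \tag{4}$$

Put $\varphi(\pi)=\bigoplus_{c\in C}f(\pi(c))$. For a function $g\ge0$ with $\mathbb E_\pi g=1$, define
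$$|\Omega_g\rangle=\frac1{\sqrt{|\mathcal I|}}\sum_{\pi\in\mathcal I}\sqrt{g(\pi)}\,(-1)^{\varphi(\pi)}|\pi\rangle .$$
A *fresh hint* is $|\Omega_1\rangle$. It occupies $hk\log n\le\gamma$ qubits. A *fresh pool* consists of $Q+J$ fresh hints, where
$$J=\lceil(Q/\eta)\ln(1/\eta)\rceil\le\gamma S.$$
A pool serves $Q$ lookups, so it always has at least $J$ unconsumed hints.

**Theorem 5.2.** *If arbitrary one-qubit rotations are allowed, a fresh pool can be prepared exactly with width $\gamma S$ and depth $\gamma N/S$.*

The proof is in Appendix B.

### 5.3 A lookup with a small leak

For $c\in C$, let $\tau$ denote a tuple of injections $\tau_s:\mathbb F_k\setminus\{c_s\}\to[n]$. Write $\pi^{c,\tau,a}$ for its extension by $c_s\mapsto a_s$. This extension need not be injective.

> **Algorithm 2: Lookup of $f$ at an address register $|a\rangle$**
>
> 1. Number the first $J$ unconsumed hints $1,\dots,J$. For each, controlled on $a$ and its content $\pi$, rotate a fresh flag qubit to $\sqrt{1-\eta\chi_a(\pi)}\,|0\rangle+\sqrt{\eta\chi_a(\pi)}\,|1\rangle$.
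> 2. Measure only the position $u$ of the first flag equal to $1$. If there is none, record $\bot$ and stop. Otherwise undo the rotations of the later flags and reset flag $u$.
> 3. In hint $u$, compute and measure the codeword $c$ with $\pi(c)=a$. Measure all entries $\pi_s(z)$ with $z\ne c_s$, obtaining $\tau$. The unmeasured entries equal $a_1,\dots,a_h$. Erase them with CNOTs from the address register. This consumes the hint.
> 4. Apply the phase $(-1)^{\rho(a)}$, where $\rho(a)=\bigoplus_{c'\in C\setminus\{c\}}f(\pi^{c,\tau,a}(c'))$.

All scratch work is uncomputed. We regard the record of outcomes as part of the pool. We model a measurement as an isometry that writes its outcome both to the record and to an inaccessible environment.

The address is only ever used as a control. Algorithm 2 is therefore an isometry of the form
$$\sum_a(-1)^{f(a)}|a\rangle\langle a|\otimes V_a. \tag{5}$$
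It would be an exact phase query if $V_a$ did not depend on $a$. Let $\overline V=\mathbb E_aV_a$, with $a$ uniform.

Call a pool state *regular of age $\nu$* if it has a definite record of $\nu$ lookups and its unconsumed hints are in a product of states $|\Omega_g\rangle$, each with
$$g=\frac{w}{\mathbb E_\pi w},\qquad w(\pi)=\prod_{a\in A}\bigl(1-\eta\chi_a(\pi)\bigr). \tag{6}$$
Here $A$ is a list of at most $\nu$ addresses, which may differ between hints. A fresh pool is regular of age zero.

**Theorem 5.3.** *Algorithm 2 has width $\gamma S$ and depth $\gamma(1+N/S^2)$. For every regular state $\Phi$ of age $\nu<Q$:*

*(a) a lookup at a basis address, conditioned on its outcome, leaves a regular state of age $\nu+1$;*

*(b) $\mathbb E_a\|(V_a-\overline V)\Phi\|^2\le10\eta=1/(2L)^2$.*

The proof is in Appendix C. Part (b) holds after every history, which is what allows the pool to be reused.

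### 5.4 Removing the leak

Let $\mathrm{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace.

> **Algorithm 3: Query at an address register $|i\rangle$**
>
> 1. Prepare $y$ in uniform superposition and compute the shares (3) into fresh registers.
> 2. For every $\ell$, run Algorithm 2 on $a_\ell$, with table $f_\ell$ and pool $\ell$.
> 3. Uncompute the shares. Measure $y$ in the basis of states proportional to $\sum_y(-1)^{\mathrm{tr}(\sum_v\sigma_v\cdot y_v)}|y\rangle$, obtaining $\sigma$.
> 4. Find $z_1,\dots,z_L\in\mathbb F_q^m$, at most $r$ of them nonzero, with $\sum_\ell\alpha_\ell^vz_\ell=\sigma_v$ for $v=1,\dots,2r$. If they exist, apply the phase $(-1)^{\mathrm{tr}(\sum_\ell z_\ell\cdot i)}$.

Step 3 uses Hadamard gates and a linear relabeling of the outcome. A solution in Step 4 is unique, because any $2r$ columns of $(\alpha_\ell^v)$ are independent. Reed–Solomon syndrome decoding, applied to each of the $m$ coordinates, finds it in time $\mathrm{poly}(L)\le\gamma$.

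**Theorem 5.4.** *If the pools are replaced by fresh ones after every $Q$ queries, Algorithm 3 implements $O_x$ with error $\delta/2$.*

The proof is in Appendix D.

### 5.5 Total complexity

*Proof of Theorem 4.1.* There are $L\le\gamma$ pools. Section 5.1 and Theorem 5.2 give the loading cost, and Theorem 5.3 gives the cost of Algorithm 3.

We prepare the next pools in a second set of registers. This takes depth $\gamma N/S$, which we spread over $Q\ge S$ queries. It adds at most $\gamma(1+N/S^2)$ layers to each query.

Theorem 5.4 bounds the error when rotations are exact. The volume used through query $T\ge1$, including loading, is at most $\gamma NT$. We replace each rotation by a Clifford+$T$ approximation with accuracy $\delta/(2\gamma N)$. This adds at most $T\delta/2$ to the trace distance and, by the Solovay–Kitaev theorem, a polylogarithmic factor to the depth. ∎

## 6. Retraining with Hint-q

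A write changes the encoded tables and invalidates their hints. We therefore keep recent changes in separate, smaller memories, following Bentley and Saxe [20].

*Proof of Theorem 4.2.* Put $S=\lceil\sqrt N\rceil$. Represent $x$ as the XOR of the indicators of sets $D_0,\dots,D_p\subseteq[N]$, where $p=\lceil\log(N/S)\rceil$ and $|D_j|\le2^jS$. Initially $D_p$ is the support of $x$ and the other sets are empty.

Store each $D_j$ as a sorted array, padded to $2^jS$ words, in its own memory from Theorem 4.1 with parameter $S$. Each array has between $S$ and $O(N\log N)$ bits, so each query to it has depth $\gamma$.

To query $x$, perform a reversible binary search in each array, add the membership bit to the answer, and uncompute. This uses $O(\log^3N)$ queries to the component memories. Give them error $N^{-c-1}$. Each loaded component sees the rest of the system as a user, so we may replace the components by exact memories one at a time. The resulting error is at most $N^{-c}$.

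A classical copy of $x$ turns writes into bit flips. Process these in groups of at most $S$, taking the symmetric difference of each group with $D_0$. Whenever $|D_j|>2^jS$, replace $D_{j+1}$ by $D_j\triangle D_{j+1}$ and empty $D_j$. The top set never overflows. Then reload the memories whose sets changed.

An overflow of $D_j$ leaves $D_0,\dots,D_j$ empty, so more than $2^jS$ flips occur before its next overflow. Merging and reloading levels $j$ and $j+1$ takes volume $\gamma2^jS$. Summed over the levels, this is $\gamma$ per flip. Reloading $D_0$ takes a further $\gamma S$ per group, and a batch has at most $\lceil B/S\rceil$ groups. ∎

Now consider KP-trees with room for $N_{\mathrm{tot}}$ examples and $d$ features, stored to polylogarithmically many bits of precision. They occupy $N=\tilde O(N_{\mathrm{tot}}d)$ bits. Adding an example changes $\tilde O(d)$ bits, and preparing an amplitude-encoded state takes polylogarithmically many queries and gates [1, 2]. Theorem 4.2 therefore gives the following.

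**Corollary 6.1.** *Suppose a retraining algorithm uses at most $\sqrt N$ qubits and $R\ge1$ operations, counting each KP-tree call as one operation. After the initial loading, adding $N_{\mathrm{new}}$ examples and retraining can be done without QRAM in amortized volume*
$$\Bigl(N_{\mathrm{new}}d+R\sqrt{N_{\mathrm{tot}}d}\Bigr)(N_{\mathrm{tot}}d)^{o(1)}.$$
*For any fixed $c$, the output distribution changes by at most $RN^{-c}$ in total variation.*

The running time stated for Des-q in [1] is $R=d\cdot\mathrm{polylog}(N_{\mathrm{tot}}d)$ when its remaining parameters are fixed. For small batches, its full cost is thus $N_{\mathrm{tot}}^{1/2+o(1)}\,\mathrm{poly}(d)$.

## 7. Optimality

Theorem 4.3 is proved in Appendix E. The idea is that coherence forces the classical record of gates and outcomes to be nearly independent of the addresses queried. A record much shorter than $N$ then says little about the particular bits requested. The initial state of the qubits supplies at most $W$ further bits of information. Answering $8W$ queries therefore requires a record of length $\Omega(N)$.

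**Limitations.**

- The result is asymptotic. The factor $\gamma$ is too large for present applications.
- We assume unit-cost classical RAM and all-to-all gates. Routing on a square grid of qubits costs $O(\sqrt W)$ layers per layer, which gives quantum volume $N^{3/4+o(1)}$ per query.
- Hints must remain coherent between retrainings. Time during which nothing is requested is not counted.
- Corollary 6.1 removes a hardware assumption. It does not show that Des-q outperforms classical sampling methods such as [21].

## 8. Conclusion

Coherent access to a loaded $N$-bit table has optimal volume $N^{1/2\pm o(1)}$ per query, even when the table is being updated. Any algorithm with $N^{1/2-\Omega(1)}$ operations in the QRAM model therefore stays sublinear when built from ordinary gates. This includes polylogarithmic-time algorithms, but not Grover search over the whole table.

Two questions remain. Can $\gamma$ be made polylogarithmic? And if idle qubits are free, can $N^{1+o(1)}$ of them bring the number of operations per query polynomially below $\sqrt N$? Theorem 4.3 does not exclude this.

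## Appendix A. Ingredients

**Lemma A.1 (Simultaneous lookups [7]).** *Let $g$ be a classical table of $R$ bits. Let each of $P$ quantum registers hold an address or a blank. The product of the phases $(-1)^{g(a)}$ over the nonblank registers can be applied exactly, without garbage, in width $(P+R)\,\mathrm{polylog}(P+R)$ and depth $\mathrm{polylog}(P+R)$.*

*Proof.* Write the pairs $(a,g(a))$ on qubits. Sort them together with the requests using a sorting network, saving the comparison bits and placing each table entry before the requests for it. A parallel prefix computation copies each value to its requests. Apply $Z$ to those copies and reverse the computation. ∎

**Lemma A.2 (Continuity of conditional entropy [22]).** *If two laws of $(Y,Z)$ are within total variation distance $\epsilon$ and $Y$ has $T$ bits, their values of $H(Y|Z)$ differ by at most $2\epsilon T+2$.*

## Appendix B. Proof of Theorem 5.2

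An injection from $\mathbb F_k$ to $[n]$ is specified by the rank of each successive value among the values still unused. This gives a bijection with $[n]\times[n-1]\times\dots\times[n-k+1]$. Both directions are computable in time $\mathrm{poly}(n)$, so the bijection can be applied reversibly in place. Each hint can thus be put in uniform superposition over $\mathcal I$ with $\mathrm{poly}(n)$ gates.

It remains to apply $(-1)^{\varphi(\pi)}$. Process the prefixes $b\in[n]^\kappa$ one at a time. A tuple $\pi$ covers at most one address with prefix $b$, because inverting $\pi_1,\dots,\pi_\kappa$ fixes $\kappa$ coordinates of the codeword.

For all hints in parallel, compute this address, or a blank if there is none. Apply Lemma A.1 to the slice $f(b,\cdot)$, and uncompute. Every covered address is counted exactly once over all prefixes.

A slice has $n^{h-\kappa}\le M/K=Q$ entries, so each round has width $\gamma S$ and depth $\gamma$. By (1) and (2), the number of rounds is $n^\kappa\le K(n/k)^h\le\gamma N/S$. ∎

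## Appendix C. Proof of Theorem 5.3

**Cost.** Steps 1–3 use $\mathrm{poly}(n)$ gates per hint, together with trees that distribute $a$ and find the first flag. They have width $\gamma S$ and depth $\gamma$.

For Step 4, group the codewords $c'\ne c$ by their agreement set $A=\{s:c'_s=c_s\}$. We have $|A|<\kappa$, and each group has at most $k^{\kappa-|A|}$ members. The address $\pi^{c,\tau,a}(c')$ equals $a$ on $A$, and its other coordinates are known from $\tau$. Hence
$$\rho(a)=\bigoplus_{|A|<\kappa}\rho_A(a_A),$$
where $\rho_A$ is a table of $n^{|A|}$ bits, each a parity of at most $k^{\kappa-|A|}$ entries of $f$.

Both the total size of these tables and the number of RAM reads needed to compute them are at most
$$\sum_{A\subseteq[h]}n^{|A|}k^{\kappa-|A|}=K(1+n/k)^h\le\gamma N/S.$$
The processors compute them in depth $\gamma(1+N/S^2)$. Cutting them into pieces of $S$ bits and applying Lemma A.1 to each piece takes the same depth.

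**The output state.** Let hint $v$ be in state $|\Omega_{g_v}\rangle$, and set $g_v=0$ on noninjective tuples. Let $D_a$ be the diagonal operator with entries $\sqrt{1-\eta\chi_a(\pi)}$.

Outcome $u$ applies $D_a$ to the hints before $u$, applies $\sqrt{\eta\chi_a}$ to hint $u$, and leaves later hints unchanged. Each $\pi$ covering $a$ equals $\pi^{c,\tau,a}$ for a unique pair $(c,\tau)$. Its sign is $(-1)^{f(a)\oplus\rho(a)}$. Step 4 cancels $\rho(a)$, and $f(a)$ is factored out in (5). Omitting unchanged registers, we get
$$V_a\Phi=\sum_{u=1}^J\sum_{c,\tau}\sqrt{\frac{\eta\,g_u(\pi^{c,\tau,a})}{|\mathcal I|}}\;|u,c,\tau\rangle\bigotimes_{v<u}D_a|\Omega_{g_v}\rangle\bigotimes_{v>u}|\Omega_{g_v}\rangle\;\pm\;|\bot\rangle\bigotimes_{v\le J}D_a|\Omega_{g_v}\rangle .$$
Applying $D_a$ and normalizing appends $a$ to the list in (6). This proves (a).

**A comparison state.** For each $c$, the number of tuples $\tau$ is $Z=|\mathcal I|/(n-k+1)^h$. Put $\theta=\eta/Q$ and
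$$\Theta=\sum_{u=1}^J\sum_{c,\tau}\sqrt{\frac{\theta(1-\theta)^{u-1}}{KZ}}\;|u,c,\tau\rangle\bigotimes_{v\ne u}|\Omega_{g_v}\rangle .$$
This vector does not depend on $a$ and has norm at most one. Its overlap with the output is a sum of nonnegative terms:
$$\langle\Theta|V_a\Phi\rangle=\sqrt\theta\,\sum_{u=1}^J\beta_u(a)\prod_{v<u}\Bigl(\sqrt{1-\theta}\;\langle\Omega_{g_v}|D_a|\Omega_{g_v}\rangle\Bigr), \tag{7}$$
where
$$\beta_u(a)=\sum_{c,\tau}\sqrt{\frac{\eta\,g_u(\pi^{c,\tau,a})}{KZ|\mathcal I|}}.$$

**Old hints are nearly fresh.** In (6) we have $0\le w\le1$. By (4), $\mathbb Ew\ge1-\eta\nu/Q\ge1-\eta$. Thus every hint satisfies
$$g\le\frac1{1-\eta},\qquad \mathbb E\sqrt g\ge\mathbb E\sqrt w\ge1-\eta. \tag{8}$$

**The skipped hints.** By (4) and (8), for every $a$,
$$\langle\Omega_{g_v}|D_a|\Omega_{g_v}\rangle=1-(1-\sqrt{1-\eta})\,\mathbb E[g_v\chi_a]\ge1-\frac{\theta}{(2-\eta)(1-\eta)}\ge1-\frac\theta2(1+2\eta).$$
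Here we used $1-\sqrt{1-\eta}\le\eta/(2-\eta)$ and $\eta\le1/6$. Since $\theta\le\eta$, the same final bound holds for $\sqrt{1-\theta}$. Each factor of the product in (7) is therefore at least $1-\theta'$, where $\theta'=\theta(1+2\eta)$.

**The consumed hint.** The triples $(c,\tau,a)$ with injective extension correspond bijectively to the pairs $(c,\pi)\in C\times\mathcal I$. Using (8) and $hk/n\le\eta$, we obtain
$$\mathbb E_a\beta_u(a)=\frac{K|\mathcal I|}{M}\sqrt{\frac{\eta}{KZ|\mathcal I|}}\;\mathbb E\sqrt{g_u}=\sqrt\theta\,\Bigl(\frac{n-k+1}{n}\Bigr)^{h/2}\mathbb E\sqrt{g_u}\ge\sqrt\theta\,(1-\eta)^2 .$$

**Combining the bounds.** The choice of $J$ gives $(1-\theta')^J\le e^{-\theta J}\le\eta$. Averaging (7),
$$\mathbb E_a\langle\Theta|V_a\Phi\rangle\ge(1-\eta)^2\,\theta\sum_{u=1}^J(1-\theta')^{u-1}\ge\frac{(1-\eta)^3}{1+2\eta}\ge1-5\eta.$$
Hence $\mathbb E_a\|V_a\Phi-\Theta\|^2\le10\eta$. The mean $\overline V\Phi$ minimizes the mean squared distance to the vectors $V_a\Phi$, which proves (b). ∎

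## Appendix D. Proof of Theorem 5.4

**Small sets of pools see random addresses.** Fix $U\subseteq[L]$ with $|U|=r+1\le2r$. Let $\sum_i|i\rangle|\Psi_i\rangle$ be the purified global state before a query, and let $\omega_U$ be its reduced state on the pools in $U$.

The lookups are controlled by $(i,y)$. Tracing out these registers, the shares and the other pools gives a mixture of lookups at basis addresses. By Lemma 5.1, the shares in $U$ are independent and uniform for every $i$. Therefore $\omega_U$ evolves exactly as if each of these pools received an independent, uniform, classical address.

Neither the user nor Steps 3–4 act on the pools. By induction and Theorem 5.3(a),
$$\text{before every query, }\omega_U\text{ is a mixture of products of regular states of age less than }Q. \tag{9}$$

**Expansion in faults.** By Lemma 5.1, the explicit signs in (5) multiply to $O_x$. What remains of Step 2 is $\bigotimes_\ell(G_\ell+B_\ell)$, where
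$$G_\ell=\mathbb 1\otimes\overline V_\ell,\qquad B_\ell=\sum_a|a\rangle\langle a|\otimes(V_{\ell,a}-\overline V_\ell).$$
Each $G_\ell$ is a contraction, and each $G_\ell+B_\ell$ is an isometry. Expand the product.

**Terms with at most $r$ faults.** Every function of $a$ is a linear combination of the characters $(-1)^{\mathrm{tr}(z\cdot a)}$. A term with at most $r$ factors $B_\ell$ is thus a sum of operators on the pools, each multiplied by a sign
$$(-1)^{\mathrm{tr}(\sum_\ell z_\ell\cdot a_\ell)}=(-1)^{\mathrm{tr}(\sum_\ell z_\ell\cdot i)}\,(-1)^{\mathrm{tr}(\sum_v\sigma_v\cdot y_v)},\qquad\sigma_v=\sum_\ell\alpha_\ell^vz_\ell,$$
with at most $r$ nonzero $z_\ell$. For such a sign, Step 3 returns $\sigma$ with certainty and Step 4 cancels the factor depending on $i$.

The isometry of Algorithm 3 can therefore be written as
$$\mathcal W=O_x\otimes\mathcal A+\mathcal E.$$
Here $\mathcal A$ acts only on the memory and its environment, and $\mathcal E$ collects the terms with more than $r$ faults.

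**Terms with more faults.** Group these terms by the set $U$ of their first $r+1$ faults. A group has factor $B_\ell$ for $\ell\in U$, factor $G_\ell$ for the other $\ell<\max U$, and factor $G_\ell+B_\ell$ for $\ell>\max U$. The factors outside $U$ are contractions, and Steps 3–4 form an isometry.

Apply the group to an input vector whose reduced operator on the pools in $U$ is $\omega'_U$. By Lemma 5.1, the result has squared norm at most
$$\mathrm{Tr}\Bigl[\omega'_U\bigotimes_{\ell\in U}\mathbb E_a(V_{\ell,a}-\overline V_\ell)^\dagger(V_{\ell,a}-\overline V_\ell)\Bigr].$$
If $\omega'_U\le\omega_U$, then (9) and Theorem 5.3(b) bound this by $(2L)^{-2(r+1)}$. Consequently, any vector $\Psi'$ with $\omega'_U\le\omega_U$ for all $U$ satisfies
$$\|\mathcal E\Psi'\|\le\binom L{r+1}(2L)^{-(r+1)}\le2^{-(r+1)}\le\delta/2. \tag{10}$$

**Many queries.** Purify the user. Before a given query, let $\psi$ be the user's state under exact queries, and let $\Psi$ be the actual global state. Write
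$$\Psi=\psi\otimes\Phi+\Xi,\qquad\Phi=(\langle\psi|\otimes\mathbb 1)\Psi.$$
The operator $|\Phi\rangle\langle\Phi|$ is at most the actual reduced state of the memory and its environment. Thus (10) applies to $\psi\otimes\Phi$. After the query, the state is
$$O_x\psi\otimes\mathcal A\Phi+\mathcal E(\psi\otimes\Phi)+\mathcal W\Xi.$$
Its component orthogonal to the user state $O_x\psi$ has norm at most $\delta/2+\|\Xi\|$. The user's own operations and the replacement of pools do not change this norm.

After $T$ queries we have $\|\Xi\|\le T\delta/2$. The user's reduced state $\varrho$ then satisfies $\langle\psi|\varrho|\psi\rangle=1-\|\Xi\|^2$, so its trace distance from $\psi$ is at most $T\delta/2$. ∎

## Appendix E. Proof of Theorem 4.3

Put $T=8W$. If $T>N$, the claim follows from $\Delta\ge1$. Otherwise choose $T$ disjoint blocks of addresses, each of size $B=\lfloor N/T\rfloor\ge N/(2T)$.

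Let the table $X$ be uniformly random. The user chooses independent uniform addresses $A=(A_1,\dots,A_T)$, one in each block. It queries them in order and measures the answers, obtaining $Y\in\{0,1\}^T$.

Pad each query to $\Delta$ layers. Let $\Gamma$ record all quantum instructions and measurement outcomes of the memory during these queries. It can be written with
$$s=O(T\Delta W\log W)$$
bits. We bound $I(X;Y\mid\Gamma,A)$ from both sides.

**Upper bound.** Let $\widehat X$ consist of $X$, the entire classical state after loading, and all random bits that the processors will use. Fix $A$, and let $\mathsf Q$ denote the qubits of the memory and the user. Initially $I(\widehat X;\mathsf Q)\le W$, because $\widehat X$ is classical and only $W$ qubits depend on it.

Let $\Gamma'$ be the record so far. The next instruction $\mu$ is a function of $(\widehat X,\Gamma')$, so
$$I(\widehat X;\mathsf Q\mid\Gamma',\mu)\le I(\widehat X,\mu;\mathsf Q\mid\Gamma')=I(\widehat X;\mathsf Q\mid\Gamma').$$
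Once $\mu$ is appended to $\Gamma'$, executing it is a quantum operation determined by the record. If it produces qubits $\mathsf Q'$ and outcome $o$, the chain rule and data processing give
$$I(\widehat X;\mathsf Q'\mid\Gamma',o)\le I(\widehat X;\mathsf Q',o\mid\Gamma')\le I(\widehat X;\mathsf Q\mid\Gamma').$$
The user's operations cannot increase this quantity either. Hence
$$I(X;Y\mid\Gamma,A)\le W. \tag{11}$$

**Coherence hides the addresses.** The user could instead prepare $A$ in uniform superposition, keep a copy, and measure that copy at the end. This does not change the law of $(X,\Gamma,A,Y)$.

For each table, this user's ideal final state $\psi$ is pure. Its actual state is within trace distance $T/(512W)=1/64$ of $\psi$. If $\varrho_\Gamma$ is the actual state conditioned on $\Gamma$, then $\mathbb E\langle\psi|\varrho_\Gamma|\psi\rangle\ge1-1/64$. By concavity of the square root, the expected trace distance between $\varrho_\Gamma$ and $\psi$ is at most $1/8$.

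The law of $(X,\Gamma,A,Y)$ is therefore within $1/8$ of a comparison law in which $(X,\Gamma)$ has the same marginal, $A$ is independent of $(X,\Gamma)$, and $Y_j=X_{A_j}$ for all $j$.

**Lower bound.** Write $X^{(j)}$ for block $j$ of the table. Under the comparison law, $H(Y\mid X,\Gamma,A)=0$. The chain rule and subadditivity also give
$$H(Y\mid\Gamma,A)\ge\sum_jH\bigl(X_{A_j}\mid\Gamma,A_j,X^{(<j)}\bigr)\ge\frac1B\sum_jH\bigl(X^{(j)}\mid\Gamma,X^{(<j)}\bigr)\ge T-\frac sB .$$
Apply Lemma A.2 to both conditional entropies with $\epsilon=1/8$. Under the actual law,
$$I(X;Y\mid\Gamma,A)\ge\frac T2-\frac sB-4.$$
Together with (11), this yields $s\ge B(3W-4)\ge2WB\ge N/8$. Since $s=O(\Delta W^2\log W)$, the first claim follows.

Finally, if $W\le N$ then $W\Delta\ge\sqrt{\Delta W^2}=\Omega(\sqrt{N/\log N})$. For $W>N$ the volume bound is immediate. ∎
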